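\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\def\*#1{\bm{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\doo}{\mathrm{do}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\pa}{\mathit{pa}}
\newcommand{\Nb}{\mathit{Nb}}
\newcommand{\Rt}{\mathit{Rt}}
\newcommand{\cl}{\mathrm{cl}}

\title{A Complete Criterion for Practical Imitability\\with Unobserved Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who copies an expert may perform badly when the expert reacts to signals that the demonstrations do not record. Known graphical criteria decide whether a causal diagram permits imitation of a latent reward for \emph{every} distribution of demonstrations. For the one distribution that the learner actually has, a question called \emph{practical imitability}, the known criteria are only sufficient. We give a necessary and sufficient criterion for arbitrary diagrams with finite observed domains and any number of actions. It describes all imitating policies by explicit equations. It applies to every distribution that can be generated by strictly positive mechanisms, which includes almost every strictly positive distribution compatible with the diagram. For one action, or several with perfect recall, the equations form a linear program whose size is polynomial in that of the probability table. We also characterize the diagrams in which no such distribution permits imitation. Finally, we show that the assumption on mechanisms cannot be weakened to positivity of the data: the problem then becomes coNP-hard on a fixed diagram with four nodes.
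\end{abstract}

\section{Introduction}\label{sec:intro}
Demonstrations are often easier to obtain than a specification of what the demonstrator wants. Imitation learning uses them to seek a policy that performs as well as the demonstrator under a reward that is never observed. If the demonstrator uses information hidden from the learner, however, reproducing the recorded behavior need not reproduce the reward.

Zhang, Kumor and Bareinboim \cite{zkb} formulated this problem in structural causal models. Their main theorem \cite[Thm.~2]{zkb} states that a diagram guarantees imitation if and only if it has a $\pi$-backdoor admissible set; the same authors extended it to sequences of actions \cite{kzb}. A negative answer from these criteria means that some model defeats the learner, but that model may be incompatible with the learner's data. For this reason \cite{zkb} introduced \emph{practical imitability}, which considers only the models that generate the observed distribution. They gave a sufficient procedure, \textsc{Imitate}, which searches for an \emph{instrument}: an observed surrogate of the reward, together with a subspace of policies whose effects on the surrogate are identifiable.

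Later work has used parametric knowledge of the reward \cite{ruan23}, partial identification in Markov decision processes \cite{ruan24}, and context-specific independences \cite{jamshidi}, and has scaled the sequential criterion to long horizons \cite{tagor}. The data-dependent algorithm of \cite{jamshidi} is again proved to be sound only. For the related problem of identifying an effect from one given distribution, \cite{chen} gives a method based on arithmetic circuits and leaves a complete search procedure open. In principle, such questions can be decided by real algebraic computation over finite canonical models \cite{ztb}, but these can have exponentially many parameters in the size of the probability table. To our knowledge, no characterization of practical imitability was available.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,v/.style={draw,circle,inner sep=1pt,minimum size=6mm}]
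\node[v] (x) at (0,0) {$X$}; \node[v] (t) at (1.5,0) {$T$};
\node[v] (s) at (3,0) {$S$}; \node[v,dashed] (y) at (4.5,0) {$Y$};
\node[v] (z) at (1.5,1.6) {$Z$};
\draw[->] (z) to[bend right=25] (x); \draw[->] (z) to[bend left=25] (s);
\draw[->] (x)--(t); \draw[->] (t)--(s); \draw[->] (s)--(y);
\draw[->] (x) to[bend right=35] (s);
\draw[<->,dashed] (x) to[bend left=40] (t);
\node at (2.25,-1.1) {(a)};
\node[v] (z2) at (7,0) {$Z$}; \node[v] (x2) at (8.5,0) {$X$};
\node[v] (s2) at (10,0) {$S$}; \node[v,dashed] (y2) at (11.5,0) {$Y$};
\draw[->] (z2)--(x2); \draw[->] (x2)--(s2); \draw[->] (s2)--(y2);
\draw[<->,dashed] (x2) to[bend left=45] (s2);
\node at (9.25,-1.1) {(b)};
\end{tikzpicture}
\caption{Diagrams with action $X$ and latent reward $Y$. (a) Imitation is possible for an open set of distributions, although there is no $\pi$-backdoor set and no instrument. (b) The diagram of the hardness result.}\label{fig}
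\end{figure}

An example shows what the known criteria miss. In Fig.~\ref{fig}a, a physician chooses a treatment $X$ from the patient's type $Z$ and from an unrecorded impression, which is also related to the patient's adherence $T$. The reward $Y$ depends on recovery $S$. Let $Z$ be uniform on $\{1,2,3\}$, let the other variables be binary, and suppose that
\begin{equation}\label{eq:example}
\begin{gathered}
P(X=1|z)=\tfrac z4,\qquad P(T=1|x,z)=\tfrac12,\qquad P(S=1|x,t,z)=\tfrac{1+x}{3}+\big(t-\tfrac12\big)d(x,z),\\
d(1,\cdot)=\big(\tfrac12,-\tfrac12,0\big),\qquad d(0,\cdot)=\big(0,\tfrac12,-\tfrac12\big).
\end{gathered}
\end{equation}
The adherence rates $\tau_x=P(T=1|\doo(x))$ are not identifiable, and both methods of \cite{zkb} fail. Cloning $P(x|z)$ misses the expert's recovery rate $\frac12$ by the unknown amount $(\tau_0-\tau_1)/24$. Yet choosing the treatment by a fair coin gives a recovery rate of exactly $\frac12$ for all $\tau_0,\tau_1$, because the effect of adherence then averages to zero within each treatment group. A policy can thus imitate by cancelling a mechanism that cannot be identified. Such a policy continues to exist under every small perturbation of \eqref{eq:example}.

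This paper determines all such possibilities. Call a distribution \emph{regular} if at least one model with strictly positive mechanisms generates it. We make four contributions. (1) For every diagram and every regular distribution, we characterize the imitating policies exactly (Thm.~\ref{thm:main}). This takes the completeness results of \cite{zkb,kzb} from the level of diagrams to that of individual distributions and policies. (2) We reduce the search for such a policy to one linear program when there is a single action or perfect recall (Thm.~\ref{thm:lp}). (3) We give a polynomial-time graphical test for whether any regular distribution permits imitation (Thm.~\ref{thm:barrier}). (4) We prove that the problem is coNP-hard without regularity, even for strictly positive data (Thm.~\ref{thm:hard}). Proofs are in Appendices~\ref{app:proofs} and~\ref{app:hard}.

\subsection{Preliminaries}
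Capital letters denote variables, lower-case letters their values, and bold letters sets. The domain of $\*A$ is $\D_{\*A}$, and $I_{\{\cdot\}}$ is an indicator. A \emph{model} is a structural causal model \cite[Ch.~7]{pearl} with mutually independent exogenous variables, whose endogenous variables are divided into observed ones $\*O$ and latent ones; this is a POSCM in the terminology of \cite{zkb}. It is \emph{compatible} with an acyclic diagram $\G$ if the endogenous arguments of each structural function are parents in $\G$, and two functions share an exogenous argument only when their nodes are joined by a bidirected edge. Each observed domain is finite and has at least two values. We write $N=|\D_{\*O}|$. Unobserved domains are unrestricted. The symbol $P(\*o)$ always denotes a distribution generated by some compatible model.

The reward $Y$ is latent. We take it to be binary and childless, which loses no generality (Appendix~\ref{app:proofs}). Let $\HH$ be the latent projection of $\G$ onto $\*W=\*O\cup\{Y\}$. It has an edge $V\to V'$ if $\G$ has a directed path from $V$ to $V'$ with no interior node in $\*W$. It has an edge $V\leftrightarrow V'$ if $\G$ has a path with arrowheads at $V$ and $V'$ whose interior nodes are non-colliders outside $\*W$. The following notions refer to $\HH$. For $\*A\subseteq\*W$:
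\begin{itemize}
\item $\Pa(\*A)$ consists of $\*A$ and its parents, and $\Nb(\*A)$ of $\*A$ and its bidirected neighbors.
\item $\Rt(\*A)$ is the set of \emph{roots} of $\*A$, the nodes of $\*A$ with no child in $\*A$.
\item A nonempty $\*A$ is \emph{connected} if the bidirected edges inside $\*A$ connect it. The \emph{c-components} of $\*A$ are its maximal connected subsets.
\end{itemize}

For a real function $f$ on $\D_{\*W}$, let $\Av_Vf$ be its uniform average over the value of $V$, and let $\langle f\rangle$ be its uniform average over all variables. Put
\[
\Lambda_{\*A}=\prod_{V\in\Rt(\*A)}(1-\Av_V)\prod_{V\in\*W\setminus\Pa(\*A)}\Av_V .
\]
This is the orthogonal projection onto the space $\Theta_{\*A}$ of functions that depend only on $\Pa(\*A)$ and average to zero in each root of $\*A$.

\section{Practical Imitation in Structural Causal Models}
Let $\*X=\{X_1,\dots,X_k\}\subseteq\*O$ be the actions. Each $X_i$ has covariates $\*Z_i\subseteq\*O$ that precede it in a fixed topological order of $\G$. The policy space $\Pi$ consists of all tuples $\pi$ of conditional distributions $\pi_i(x_i|\*z_i)$, and $\doo(\pi)$ replaces the mechanisms of the actions by these rules. The setting of \cite{zkb} is $k=1$.

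\begin{definition}[Practical Imitability {\cite[Def.~5]{zkb}}]
A policy $\pi\in\Pi$ is \emph{imitating} for $P(\*o)$ if $P(y|\doo(\pi);M)=P(y;M)$ in every compatible model $M$ that generates $P(\*o)$. If there is such a policy, $P(y)$ is \emph{p-imitable} w.r.t.\ $\langle\G,\Pi,P(\*o)\rangle$.
\end{definition}

Our completeness results use one assumption on the data.

\begin{definition}[Regularity]
$P(\*o)$ is \emph{regular} if it is generated by some compatible model with the following property. There is an $\epsilon>0$ such that each observed variable takes each of its values with probability at least $\epsilon$, for every setting of its parents in $\G$ and of the exogenous variables that it shares with other nodes.
\end{definition}

For instance, any Bayesian network for $\G$ with finite hidden variables and no zero in its tables generates a regular distribution. Faithfulness is not required. Regularity asks for only one such model: an imitating policy must still succeed in all models that generate the data, including deterministic ones. Every regular distribution is strictly positive.

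\subsection{Identified and Free Coordinates}
To reason about all models that generate $P(\*o)$, we separate what the data fix from what they leave open. We begin with the c-factors of Tian and Pearl \cite{tian}, normalized as
\[
q[\*A](\*w)=|\D_{\*A}|\cdot P\big(\*a\,|\,\doo(\*w\setminus\*a)\big),\qquad \*A\subseteq\*W .
\]
In particular, $q[\emptyset]=1$ and $q[\*O]=N\cdot P(\*o)$.

\begin{definition}[Closure]
For a connected $\*C\subseteq\*A$, the \emph{closure} $\cl_{\*A}(\*C)$ is the largest connected $\*F$ with $\*C\subseteq\*F\subseteq\*A$ and $\Rt(\*F)\subseteq\*C$. The set $\*C$ is \emph{closed in $\*A$} if $\cl_{\*A}(\*C)=\*C$. We write $\R(\*A)$ for the family of subsets of $\*A$, including $\emptyset$, whose c-components are all closed in $\*A$.
\end{definition}

A largest $\*F$ exists because the conditions are preserved under unions. It is the intrinsic closure of \cite{er}, taken within $\*A$. It is computed by alternately restricting to the ancestors of $\*C$ and to the c-component containing $\*C$.

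Given a model, define $\theta_{\emptyset}=1$ and, by induction on size,
\begin{equation}\label{eq:theta}
\theta_{\*C}=q[\*C]-\sum_{\*B\in\R(\*C),\ \*B\ne\*C}\theta_{\*B}\quad\text{for connected }\*C,
\qquad
\theta_{\*B}=\prod_{\*C\text{ c-component of }\*B}\theta_{\*C}.
\end{equation}
The \emph{coordinates} of the model are the functions $\theta_{\*C}$ with $\*C$ connected. A connected set is \emph{identified} if it is closed in $\*W$ and does not contain $Y$; otherwise it is \emph{free}. A general set is identified (respectively, free) if all its c-components are. The empty set is both.

\begin{lemma}[Coordinates]\label{lem:coord}
\leavevmode
\begin{enumerate}
\item[(i)] In every compatible model, $q[\*A]=\sum_{\*B\in\R(\*A)}\theta_{\*B}$ and $\theta_{\*A}\in\Theta_{\*A}$ for all $\*A\subseteq\*W$.
\item[(ii)] If $P(\*o)>0$, the identified coordinates can be computed from $P(\*o)$ with $N^{O(1)}$ arithmetic operations. A compatible model generates $P(\*o)$ if and only if its identified coordinates take these values.
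\end{enumerate}
\end{lemma}

Lem.~\ref{lem:coord} leaves open whether the data constrain the free coordinates indirectly. The next lemma, which is the main step of the paper, shows that regular data impose no equation on them.

\begin{lemma}[Local Freedom]\label{lem:open}
If $P(\*o)$ is regular, it is generated by a compatible model $M$ with the following property. Every point of $\prod_{\*C\text{ connected}}\Theta_{\*C}$ sufficiently close to the coordinates of $M$ is the coordinate vector of a compatible model whose observational distribution is regular.
\end{lemma}

The identified coordinates are a variant of the Evans--Richardson parameters of the nested Markov model \cite{er}; parameters indexed by connected sets appear earlier in \cite{drton}. The closest precedent for Lem.~\ref{lem:open} is the theorem of Evans \cite{evans} that the observational distributions of a diagram have full dimension in the nested model. We need all c-factors jointly, including those that are not identifiable, and we need openness at each regular distribution. The proof uses random signs that cancel along a bidirected tree, a device that goes back to the parity counterexamples of \cite{shpitser} and is also used in \cite{zkb}.

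Regularity is the typical case.

\begin{proposition}\label{prop:generic}
Represent the strictly positive distributions $P(\*o)$ by their identified coordinates, in the vector space $\prod_{\*C\text{ connected, identified}}\Theta_{\*C}$. The regular distributions form a nonempty open set. The others lie in its closure and have Lebesgue measure zero.
\end{proposition}

\section{Complete Imitation with Data Dependency}
For $P(\*o)>0$ and $\*A\subseteq\*W$, define
\[
\hat q[\*A]=\sum_{\*B\subseteq\*A,\ \*B\text{ identified}}\theta_{\*B}.
\]
This is the expansion of $q[\*A]$ with every free coordinate set to zero, and it is computable from the data. A policy enters through $\rho_\pi=|\D_{\*X}|\prod_i\pi_i(x_i|\*z_i)$. For each free set $\*B$ containing $Y$, define a function on $\D_{\*O}$ by
\begin{equation}\label{eq:K}
K^\pi_{\*B}=I_{\{\*B\in\R(\*W\setminus\*X)\}}\;\rho_\pi\;\hat q\big[\*O\setminus(\*X\cup\Nb(\*B))\big]
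\;-\;I_{\{\*B\in\R(\*W)\}}\;\hat q\big[\*O\setminus\Nb(\*B)\big].
\end{equation}

\begin{definition}[Imitation Equations]
The \emph{imitation equations} of $\langle\G,\Pi,P(\*o)\rangle$ are
\begin{equation}\label{eq:main}
\prod_{V\in\Rt(\*B)\setminus\{Y\}}(1-\Av_V)\prod_{V\in\*O\setminus\Pa(\*B)}\Av_V\;K^\pi_{\*B}=0
\qquad\text{for every free set }\*B\ni Y.
\end{equation}
\end{definition}

\begin{theorem}[Complete Criterion]\label{thm:main}
Let $\G$ be any causal diagram, $\Pi$ a policy space, and $P(\*o)>0$. Every solution $\pi\in\Pi$ of the imitation equations is imitating. If $P(\*o)$ is regular, every imitating policy is a solution. In particular, for regular $P(\*o)$, $P(y)$ is p-imitable if and only if \eqref{eq:main} has a solution in $\Pi$.
\end{theorem}

In words, the difference between the learner's and the expert's reward is a polynomial in the free coordinates, and \eqref{eq:main} says that its coefficients vanish.

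As a first illustration, take $Z\to X\to Y$ with $Z\leftrightarrow Y$ and covariate $Z$. The free sets containing $Y$ are $\{Y\}$ and $\{Z,Y\}$. Both give $K=|\D_X|\,(\pi(x|z)-P(x|z))$, and their equations are $\Av_ZK=0$ and $(1-\Av_Z)K=0$. We recover the $\pi$-backdoor policy $P(x|z)$, and learn that no other policy is imitating.

Next take Fig.~\ref{fig}a with covariate $Z$. The only connected set that is not closed in $\*W$ is $\{T\}$, so the free sets containing $Y$ are $\{Y\}$ and $\{T,Y\}$. Write $P(S=1|x,t,z)=m(x,z)+(t-\frac12)d(x,z)$. The equations of these two sets reduce to
\begin{equation}\label{eq:ex}
\sum_{x,z}P(z)\pi(x|z)m(x,z)=P(S=1),\qquad \sum_zP(z)\pi(x|z)d(x,z)=0\quad(x=0,1).
\end{equation}
The second condition is the cancellation described in Sec.~\ref{sec:intro}. It shows that Thm.~\ref{thm:main} improves on \cite{zkb} for a set of distributions of positive measure.

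\begin{proposition}\label{prop:example}
The diagram in Fig.~\ref{fig}a has no $\pi$-backdoor admissible set, and \textsc{Imitate} fails on it for every $P(\*o)$. Nevertheless, $P(y)$ is p-imitable for every $P(\*o)$ in a neighborhood of the regular distribution \eqref{eq:example}.
\end{proposition}

The same argument decides identifiability at a given regular distribution, the problem studied in \cite{chen}, when unobserved domains are unrestricted.

\begin{corollary}\label{cor:id}
Let $P(\*o)$ be regular, $\*S\subseteq\*O\setminus\*X$, and $\phi=I_{\{\*X=\*x,\,\*S=\*s\}}$. All compatible models that generate $P(\*o)$ agree on $P(\*s|\doo(\*x))$ if and only if $\Lambda_{\*B}\big(\phi\,\hat q[\*O\setminus(\*X\cup\Nb(\*B))]\big)=0$ for every nonempty free $\*B\in\R(\*O\setminus\*X)$.
\end{corollary}

\subsection{Solving for Imitating Policies}
The imitation equations are affine in $\rho_\pi$. Say that $\Pi$ has \emph{perfect recall} if $\*Z_i\cup\{X_i\}\subseteq\*Z_{i+1}$ for all $i<k$. This holds for a single action, and also when each action may use all earlier observations, as in \cite{kzb}. The possible functions $\rho_\pi$ are then described by the linear constraints of the sequence form of an extensive game \cite{stengel}.

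\begin{algo}[\textsc{LinearImitate}]\label{alg}
Input: $\G$, a policy space $\Pi$ with perfect recall, and $P(\*o)>0$.
\begin{enumerate}
\item Compute the identified coordinates and the functions $\hat q[\*A]$ for $\*A\subseteq\*O$.
\item Put $\lambda_0=1$. Find $\lambda_i(x_i,\*z_i)\ge0$, for $1\le i\le k$, such that $\sum_{x_i}\lambda_i=\lambda_{i-1}$ and \eqref{eq:main} holds with $|\D_{\*X}|\lambda_k$ in place of $\rho_\pi$.
\item If this linear program is infeasible, return \textsc{Fail}. Otherwise return $\pi_i=\lambda_i/\lambda_{i-1}$, taking $\pi_i$ uniform where $\lambda_{i-1}=0$.
\end{enumerate}
\end{algo}

\begin{theorem}[Soundness and Completeness]\label{thm:lp}
Any policy returned by \textsc{LinearImitate} is imitating. If $P(\*o)$ is regular, the algorithm fails only when $P(y)$ is not p-imitable. Its linear program has at most $2N$ variables and $O(N^2)$ constraints, and is built from $\HH$ and $P(\*o)$ with $N^{O(1)}$ arithmetic operations. For each fixed diagram, it runs in time polynomial in the bit length of a rational table $P(\*o)$.
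\end{theorem}

\section{Limits of Practical Imitation}
The $\pi$-backdoor criterion tells us when all data permit imitation. We now ask the opposite question: when does the diagram alone rule out imitation for all regular data?

\begin{definition}[Imitation Barrier]
A connected set $\*C\subseteq\*W\setminus\*X$ is \emph{exposed} if $\cl_{\*W}(\*C)$ contains an action. A set $\*B\subseteq\*W\setminus\*X$ is a \emph{barrier} if $\Rt(\*B)=\{Y\}$, every c-component of $\*B$ not containing $Y$ is exposed, and at least one c-component of $\*B$ is exposed.
\end{definition}

\begin{theorem}[Imitation Barriers]\label{thm:barrier}
There is a regular $P(\*o)$ for which $P(y)$ is p-imitable if and only if there is no barrier. The existence of a barrier can be decided in time polynomial in the size of $\G$.
\end{theorem}

The answer depends on neither the covariates nor the domain sizes. In the highway example of \cite[Fig.~1a]{zkb}, the projection contains $X\to Y$ and $X\leftrightarrow Y$, so $\{Y\}$ is a barrier. The failure shown there for one model therefore occurs at every regular distribution. When there is no barrier, the distributions that permit imitation may still be rare; Thm.~\ref{thm:main} says which they are.

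In Fig.~\ref{fig}b the set $\{S,Y\}$ is a barrier, so no regular distribution permits imitation. Outside the regular set, the same diagram behaves very differently.

\begin{theorem}[Hardness without Regularity]\label{thm:hard}
Let $\G$ be the diagram in Fig.~\ref{fig}b, let $S$ be binary, and let policies have no covariates. Given a strictly positive rational table $P(z,x,s)$, promised to be generated by a compatible model, it is coNP-hard to decide whether $P(y)$ is p-imitable.
\end{theorem}

The proof constructs strictly positive distributions that permit imitation despite the barrier. Hence the necessity statements in Thms.~\ref{thm:main} and~\ref{thm:barrier} are false if regularity is replaced by $P(\*o)>0$. Unless $\mathrm{P}=\mathrm{NP}$, no other algorithm extends the guarantees of Thm.~\ref{thm:lp} to all positive data.

\section{Conclusion}
For finite observed domains and regular data, the imitating policies are exactly the solutions of an explicit system of equations. With one action or perfect recall, a linear program finds a solution or shows that none exists. Some solutions lie beyond methods based on identifiable effects, because they cancel an unknown mechanism. Barriers describe the diagrams in which regular data never help, and the null set of irregular distributions contains coNP-hard instances. Our running time is measured against the full probability table, which is exponential in the number of variables. Compact representations, continuous observations and finite samples are not treated here.

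\section*{Broader Impact}
A complete criterion can show that a set of demonstrations does not justify replacing an expert by an automated policy. This is useful where mistakes are costly, as in medicine or driving. The guarantees assume a correct diagram and an exactly known distribution. Policies that rely on cancellation may be sensitive to errors in either, and should be checked for this before use.

\begin{thebibliography}{99}\small
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{chen} Y. Chen and A. Darwiche. Constrained identifiability of causal effects. arXiv:2412.02869, 2024.
\bibitem{drton} M. Drton and T. S. Richardson. Binary models for marginal independence. \emph{J. Royal Statistical Society B}, 70, 2008.
\bibitem{evans} R. J. Evans. Margins of discrete Bayesian networks. \emph{Annals of Statistics}, 46, 2018. Numbering follows arXiv:1501.02103.
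\bibitem{er} R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. \emph{Bernoulli}, 25, 2019.
\bibitem{jamshidi} F. Jamshidi, S. Akbari, and N. Kiyavash. Causal imitability under context-specific independence relations. In \emph{NeurIPS}, 2023.
\bibitem{kzb} D. Kumor, J. Zhang, and E. Bareinboim. Sequential causal imitation learning with unobserved confounders. In \emph{NeurIPS}, 2021.
\bibitem{pearl} J. Pearl. \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press, 2000.
\bibitem{rgw} D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. \emph{Quantum Information and Computation}, 18, 2018.
\bibitem{ruan23} K. Ruan, J. Zhang, X. Di, and E. Bareinboim. Causal imitation learning via inverse reinforcement learning. In \emph{ICLR}, 2023.
\bibitem{ruan24} K. Ruan, J. Zhang, X. Di, and E. Bareinboim. Causal imitation for Markov decision processes: a partial identification approach. In \emph{NeurIPS}, 2024.
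\bibitem{shpitser} I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In \emph{AAAI}, 2006.
\bibitem{song} Y. Song, F. R. Guo, K. C. G. Chan, and T. S. Richardson. The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510, 2024.
\bibitem{tagor} E. Tagor, M. Li, and E. Bareinboim. Scalable causal imitation learning. arXiv:2607.17003, 2026.
\bibitem{tian} J. Tian and J. Pearl. On the identification of causal effects. Technical Report R-290-L, UCLA, 2003.
\bibitem{stengel} B. von Stengel. Efficient computation of behavior strategies. \emph{Games and Economic Behavior}, 14, 1996.
\bibitem{zkb} J. Zhang, D. Kumor, and E. Bareinboim. Causal imitation learning with unobserved confounders. In \emph{NeurIPS}, 2020. arXiv:2208.06267.
\bibitem{ztb} J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. In \emph{ICML}, 2022.
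\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{The reward.}
If $Y$ has children, add a latent node $Y'$ whose only edge is $Y\to Y'$. In any model $Y'$ is a randomized function of $Y$, and it may be the indicator of any event about $Y$. So a policy preserves the law of $Y$ in all models generating $P(\*o)$ if and only if it does so for $Y'$. A childless reward may itself be replaced by the indicator of any event without changing $P(\*o)$. It therefore suffices to treat a childless binary reward.

\paragraph{Reduced form.}
Substitute away all endogenous variables outside $\*W$. Each $V\in\*W$ becomes a function of its parents in $\HH$, of its private noise, and of the set $U_V$ of other exogenous variables that reach it directly or through latent nodes. Integrating out the private noise gives a kernel $p_V(v|\pa_V,u_V)$. The sets $U_V$ and $U_{V'}$ meet only if $V\leftrightarrow V'$ in $\HH$, and
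\begin{equation}\label{eq:q}
q[\*A]=\mathbb{E}_{\*U}\prod_{V\in\*A}|\D_V|\,p_V(v|\pa_V,U_V).
\end{equation}

Conversely, suppose that we add independent exogenous variables, each shared by the two ends of a bidirected edge of $\HH$, and replace the kernels by arbitrary kernels of the available arguments. The result is the reduced form of a model compatible with $\G$. To see this, take the path of $\G$ that gives rise to the bidirected edge. It contains a latent fork or a bidirected edge; feed the new variable to the fork or to both ends of that edge. Let every node outside $\*W$ output the tuple of its parents and exogenous arguments. Each $V\in\*W$ can then read all arguments of its new kernel, and sample from it with fresh private noise.

Equation \eqref{eq:q} gives the standard properties of c-factors \cite{tian}:
\begin{enumerate}
\item[(Q1)] $q[\*A]$ depends only on $\Pa(\*A)$.
\item[(Q2)] $q[\*A]$ is the product of $q[\*D]$ over the c-components $\*D$ of $\*A$.
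\item[(Q3)] $\Av_Vq[\*A]=q[\*A\setminus\{V\}]$ for $V\in\Rt(\*A)$.
\end{enumerate}
We also need two elementary lemmas. The second is a counterpart of \cite[Lem.~3.7]{evans}.

\begin{lemma}\label{lem:closure}
\leavevmode
\begin{enumerate}
\item[(a)] A set closed in $\*A$ is closed in every subset of $\*A$ that contains it.
\item[(b)] If $V\in\Rt(\*A)$, then $\R(\*A\setminus\{V\})=\{\*B\in\R(\*A):V\notin\*B\}$.
\item[(c)] A set $\*B\subseteq\*A$ is in $\R(\*A)$ if and only if $\*B\cap\*D\in\R(\*D)$ for every c-component $\*D$ of $\*A$.
\item[(d)] If $\*C\subseteq\*C'\subseteq\*A$ and $\*C,\*C'$ are connected, then $\cl_{\*A}(\*C)\subseteq\cl_{\*A}(\*C')$. In particular, if $\*C$ is closed in $\*C'$ and $\*C'$ is closed in $\*A$, then $\*C$ is closed in $\*A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. For (b), $V$ is a root of every subset of $\*A$ that contains it, so $V\notin\*C$ implies $V\notin\cl_{\*A}(\*C)$. Part (c) holds because each connected subset of $\*A$ lies in one c-component. For (d), the set $\cl_{\*A}(\*C)\cup\*C'$ is connected and its roots lie in $\*C'$, so it is contained in $\cl_{\*A}(\*C')$. If $\*C'$ is closed in $\*A$, this gives $\cl_{\*A}(\*C)\subseteq\*C'$ and hence $\cl_{\*A}(\*C)=\cl_{\*C'}(\*C)$.
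\end{proof}

\begin{lemma}\label{lem:span}
If $\*B$ is the disjoint union of $\*B_1,\dots,\*B_m$, then $\Theta_{\*B}$ is the linear span of the products $h_1\cdots h_m$ with $h_j\in\Theta_{\*B_j}$.
\end{lemma}
\begin{proof}
The space $\Theta_{\*B}$ is a tensor product with one factor for each $V\in\*W$. The factor consists of all functions on $\D_V$ if $V$ has a child in $\*B$, of the functions with mean zero if $V\in\Rt(\*B)$, and of the constants otherwise. It is enough to prove the claim for each factor.

Suppose that $V$ has a child in $\*B$. Then some $\*B_j$ contributes all functions on $\D_V$. Each other part contributes a space containing a function with no zero, since $|\D_V|\ge2$. The products therefore give all functions. If $V\in\Rt(\*B)$, the part containing $V$ contributes the functions with mean zero and the other parts contribute constants. In the remaining case all parts contribute constants.
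\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:coord}]
(i) For connected $\*A$, the expansion is \eqref{eq:theta}. For general $\*A$ it follows from (Q2) and Lem.~\ref{lem:closure}(c).

We prove $\theta_{\*A}\in\Theta_{\*A}$ by induction on $|\*A|$. By Lem.~\ref{lem:span} we may assume that $\*A$ is connected. By (Q1) and induction, $\theta_{\*A}$ depends only on $\Pa(\*A)$. Let $V\in\Rt(\*A)$ and $\*B\subsetneq\*A$. If $V\in\*B$, then $V$ is a root of $\*B$, so $\Av_V\theta_{\*B}=0$. If $V\notin\*B$, then $V\notin\Pa(\*B)$, so $\Av_V\theta_{\*B}=\theta_{\*B}$. Now (Q3) and Lem.~\ref{lem:closure}(b) give
\[
\Av_V\theta_{\*A}=q[\*A\setminus\{V\}]-\sum_{\*B\in\R(\*A\setminus\{V\})}\theta_{\*B}=0.
\]

(ii) Let $\*C$ be connected and identified. We compute $q[\*C]$ by the procedure of \cite{tian}, starting from $\*A=\*O$ and $q[\*O]=N\cdot P(\*o)$. While $\*A\neq\*C$, we take one of two steps.
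\begin{itemize}
\item If $\*A$ is connected, it has a root $V\notin\*C$, because $\*C$ is closed. Remove $V$ and apply (Q3).
\item Otherwise replace $\*A$ by its c-component $\*D\supseteq\*C$, using $q[\*D]=\prod_{V\in\*D}q[\*A_{\le V}]/q[\*A_{<V}]$. Here $\*A_{\le V}$ and $\*A_{<V}$ are initial segments of $\*A$ in the topological order, and their c-factors come from (Q3). The formula holds because, by (Q2), each ratio equals $q[\*D_{\le V}]/q[\*D_{<V}]$.
\end{itemize}
Both steps preserve strict positivity and shrink $\*A$. By Lem.~\ref{lem:closure}(d), every member of $\R(\*C)$ is identified, so \eqref{eq:theta} then gives $\theta_{\*C}$ recursively. There are at most $2^{|\*O|}\le N$ sets, and each function has at most $N$ entries. This gives the operation count, and shows that all models generating $P(\*o)$ have the same identified coordinates.

Conversely, Lem.~\ref{lem:closure}(b) with $V=Y$ shows that $\R(\*O)$ is the family of identified sets. By (i), the identified coordinates determine $q[\*O]$.
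\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:open}]
Take a model witnessing regularity and replace $Y$ by a fair coin. Call the result $M$. For some $\epsilon>0$, its kernels satisfy $p_V\ge\epsilon$ for all $V\in\*W$.

For each connected $\*C$, fix a spanning tree $\mathcal{T}_{\*C}$ of bidirected edges. By Lem.~\ref{lem:span}, $\Theta_{\*C}$ has a basis consisting of products $\prod_{V\in\*C}g_{\*C,j,V}$ with $g_{\*C,j,V}\in\Theta_{\{V\}}$; fix one. Given $h=(h_{\*C})\in\prod_{\*C}\Theta_{\*C}$, write $h_{\*C}=\sum_jc_{\*C,j}\prod_Vg_{\*C,j,V}$. Choose real numbers $a_{\*C,j,V}$, for $V\in\*C$, with absolute value $|c_{\*C,j}|^{1/|\*C|}$ and product $c_{\*C,j}$.

For each pair $(\*C,j)$ and each edge $e\in\mathcal{T}_{\*C}$, introduce an independent uniform sign $\xi_{\*C,j,e}\in\{-1,1\}$, shared by the ends of $e$. Define new kernels by
\begin{equation}\label{eq:perturb}
|\D_V|\,p'_V=|\D_V|\,p_V+\sum_{\*C\ni V}\sum_j a_{\*C,j,V}\;g_{\*C,j,V}\prod_{e\in\mathcal{T}_{\*C}:\,V\in e}\xi_{\*C,j,e}.
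\end{equation}
Each $g_{\*C,j,V}$ depends only on $V$ and its parents, and sums to zero over $v$. Hence $p'_V$ sums to one. If $h$ is small enough, then $p'_V\ge\epsilon/2$. These kernels are then the reduced form of a compatible model $M'$, whose observational distribution is regular.

Insert \eqref{eq:perturb} into \eqref{eq:q} and expand the product. In each term, every $V\in\*A$ selects either its old kernel or one pair $(\*C,j)$. If exactly one end of an edge $e\in\mathcal{T}_{\*C}$ selects $(\*C,j)$, then $\xi_{\*C,j,e}$ occurs once and the term has mean zero. Since the tree is connected, a term survives only if each pair $(\*C,j)$ is selected by all of $\*C$ or by no node. In such a term every sign that occurs is squared. Summing over the indices $j$ gives
\begin{equation}\label{eq:qprime}
q'[\*A]=\sum_{\mathcal{F}}\Big(\prod_{\*C\in\mathcal{F}}h_{\*C}\Big)\;q\Big[\*A\setminus\bigcup\mathcal{F}\Big],
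\end{equation}
where $\mathcal{F}$ ranges over all families, possibly empty, of pairwise disjoint connected subsets of $\*A$.

By \eqref{eq:theta}, \eqref{eq:qprime} and induction, the coordinates of $M'$ have the form
\[
\theta'_{\*C}=\theta_{\*C}+h_{\*C}+\Phi_{\*C}\big((h_{\*D})_{\*D\subsetneq\*C}\big),
\]
where $\Phi_{\*C}$ is a polynomial map with $\Phi_{\*C}(0)=0$. It takes values in $\Theta_{\*C}$ for small $h$ by Lem.~\ref{lem:coord}(i), and hence for all $h$. Given a target $\theta'\in\prod_{\*C}\Theta_{\*C}$, we can solve for the $h_{\*C}$ in order of increasing $|\*C|$. The solution is polynomial in $\theta'$ and vanishes at $\theta'=\theta$. Every target close enough to $\theta$ therefore comes from a small $h$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:generic}]
The uniform distribution is regular, and openness follows from Lem.~\ref{lem:open}.

For the rest, we may assume that there is one exogenous variable for each nonempty bidirected clique of $\G$, by merging variables and adding unused ones. The reduced form is then a fixed network of independent sources, in which each party $V$ has a finite input $\pa_V$ and a finite output $v$. By \cite{rgw}, there is a finite bound, depending only on the network and these alphabets, such that every attainable law of outputs given inputs is attained by sources with at most that many values. The distributions $P(\*o)$ are thus the image of a product of simplices under a polynomial map.

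Interior parameter values give regular distributions. Let $\Sigma$ be the set of their identified coordinates. The coordinates are continuous rational functions of a positive $P(\*o)$. Hence $\Sigma$ is semialgebraic by the Tarski--Seidenberg theorem, and the coordinates of every positive $P(\*o)$ lie in $\overline\Sigma$. Finally, a nonempty semialgebraic set satisfies $\dim(\overline\Sigma\setminus\Sigma)<\dim\Sigma$ \cite[Sec.~2.8]{bcr}, so $\overline\Sigma\setminus\Sigma$ has measure zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Consider a compatible model that generates $P(\*o)$. Split a member of $\R(\*A)$ into the union $\*B$ of its free c-components and the union $\*B'$ of its identified c-components. Then $\*B\in\R(\*A)$ and $\*B'\subseteq\*A\setminus\Nb(\*B)$. Conversely, every such pair of a free set and an identified set arises exactly once, because identified connected subsets of $\*A$ are closed in $\*A$ by Lem.~\ref{lem:closure}(a). So Lem.~\ref{lem:coord} gives
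\begin{equation}\label{eq:split}
q[\*A]=\sum_{\*B\in\R(\*A),\ \*B\text{ free}}\theta_{\*B}\;\hat q[\*A\setminus\Nb(\*B)].
\end{equation}

We have $P(\*w)=q[\*W]/|\D_{\*W}|$ and $P(\*w|\doo(\pi))=\rho_\pi\,q[\*W\setminus\*X]/|\D_{\*W}|$. Put $\sigma(y)=(-1)^y$. The policy $\pi$ preserves the law of $Y$ in this model if and only if
\[
\Gamma:=\big\langle\sigma\cdot\big(\rho_\pi\,q[\*W\setminus\*X]-q[\*W]\big)\big\rangle
\]
vanishes. Insert \eqref{eq:split}. Since $Y$ is childless, a term with $Y\notin\*B$ does not depend on $y$, and its product with $\sigma$ has mean zero. Therefore
\begin{equation}\label{eq:gap}
\Gamma=\sum_{\*B\ni Y,\ \*B\text{ free}}\big\langle\theta_{\*B}\cdot\sigma K^\pi_{\*B}\big\rangle.
\end{equation}
The function $K^\pi_{\*B}$ does not depend on $y$, and $Y\in\Rt(\*B)$. So the equation \eqref{eq:main} for $\*B$ is equivalent to $\Lambda_{\*B}(\sigma K^\pi_{\*B})=0$. That is, it says that $\sigma K^\pi_{\*B}$ is orthogonal to $\Theta_{\*B}$.

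\emph{Sufficiency.} If $\pi$ solves the equations, every term of \eqref{eq:gap} vanishes, since $\theta_{\*B}\in\Theta_{\*B}$.

\emph{Necessity.} Let $P(\*o)$ be regular and $\pi$ imitating. The functions $K^\pi_{\*B}$ are fixed by $P(\*o)$ and $\pi$, so the right side of \eqref{eq:gap} is a fixed polynomial in the free coordinates. By Lems.~\ref{lem:coord}(ii) and~\ref{lem:open}, the free coordinates of the models that generate $P(\*o)$ fill a nonempty open subset of $\prod_{\*C\text{ connected, free}}\Theta_{\*C}$. The polynomial vanishes on this set, so it vanishes identically.

The term of $\*B$ is linear in $\theta_{\*C}$ for each c-component $\*C$ of $\*B$, and involves no other coordinate. Distinct sets $\*B$ thus give terms of distinct multidegree, and each term vanishes identically. This means that $\sigma K^\pi_{\*B}$ is orthogonal to every product $\prod_{\*C}h_{\*C}$ over the c-components of $\*B$, with $h_{\*C}\in\Theta_{\*C}$. These products span $\Theta_{\*B}$ by Lem.~\ref{lem:span}.
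\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:example}]
No subset of $\{Z\}$ blocks the path $X\leftrightarrow T\to S\to Y$, so there is no $\pi$-backdoor admissible set. By \cite[Lem.~3]{zkb}, an instrument requires a policy subspace on which $P(y|\doo(\pi))$ would be identifiable if $Y$ were observed. Subspaces are obtained by dropping covariates, so each contains the constant policies. But $X\to T$ and $X\leftrightarrow T$, with $T$ an ancestor of $Y$, form a hedge, so $P(y|\doo(x))$ is not identifiable \cite{shpitser}. Hence there is no instrument, and \textsc{Imitate} fails.

The distribution \eqref{eq:example} is regular, as its conditional probabilities define a positive model that ignores the confounder. In any compatible model with positive data,
\[
P(S=1|\doo(\pi))=\sum_{x,z}P(z)\pi(x|z)\big[m(x,z)+(\tau_x-\tfrac12)d(x,z)\big].
\]
This confirms directly that a solution of \eqref{eq:ex} preserves the law of $S$, and hence that of $Y$. The equations \eqref{eq:ex} are three linear equations in the three unknowns $\alpha_z=\pi(X=1|z)$, with coefficients continuous in $P(\*o)$. At \eqref{eq:example} they read $\alpha_1+\alpha_2+\alpha_3=\frac32$, $\alpha_2=\alpha_3$ and $\alpha_1=\alpha_2$. This system is nonsingular, with solution $(\frac12,\frac12,\frac12)$. All nearby systems therefore have a solution in $(0,1)^3$.
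\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:id}]
We have $P(\*s|\doo(\*x))=|\D_{\*X}|\,\langle\phi\,q[\*O\setminus\*X]\rangle$. By \eqref{eq:split}, this is a polynomial in the free coordinates, with one term for each free $\*B\in\R(\*O\setminus\*X)$. The term of $\emptyset$ is constant. As in the proof of Thm.~\ref{thm:main}, the polynomial is constant over the models generating $P(\*o)$ if and only if every other term vanishes identically. By Lem.~\ref{lem:span}, this is the stated condition.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lp}]
For $\pi\in\Pi$, perfect recall makes $\lambda_i=\prod_{j\le i}\pi_j$ a function of $(x_i,\*z_i)$, and $\sum_{x_i}\lambda_i=\lambda_{i-1}$. Conversely, for nonnegative $\lambda_i$ satisfying these constraints, $\lambda_{i-1}=0$ forces $\lambda_i=0$. So the policy of Step 3 satisfies $\prod_i\pi_i=\lambda_k$. Soundness and completeness now follow from Thm.~\ref{thm:main}.

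The number of entries of $\lambda_i$ at least doubles with $i$ and is at most $N$, so there are at most $2N$ variables. At most $2^{|\*O|}\le N$ sets contain $Y$, and each gives at most $N$ scalar equations. The operation count follows from Lem.~\ref{lem:coord}(ii). For a fixed diagram, each coefficient is obtained from the table by a bounded number of rounds of sums with polynomially many terms, products and quotients. It therefore has polynomial bit length, and the linear program can be solved in polynomial time.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:barrier}]
By Lem.~\ref{lem:closure}(d), a connected subset of $\*W\setminus\*X$ that contains an exposed set is exposed. We use this repeatedly.

\emph{A barrier prevents imitation.} Let $\*B$ be a barrier that is maximal under inclusion, and let $\*C$ be one of its c-components. The set $\*B\cup\cl_{\*W\setminus\*X}(\*C)$ has $Y$ as its only root, and each of its c-components contains a c-component of $\*B$. It is therefore a barrier, and equals $\*B$ by maximality. Hence $\*C$ is closed in $\*W\setminus\*X$, and $\*B\in\R(\*W\setminus\*X)$. An exposed set is not closed in $\*W$. So $\*B$ is free and $\*B\notin\R(\*W)$.

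It follows that $K^\pi_{\*B}=\rho_\pi\,\hat q[\*A]$ for a set $\*A\subseteq\*O\setminus\*X$. Since $\Rt(\*B)=\{Y\}$, equation \eqref{eq:main} involves only averages, and implies $\langle\rho_\pi\,\hat q[\*A]\rangle=0$. We show that this mean is $1$ for every policy and every positive $P(\*o)$.

The functions $\hat q$ satisfy (Q1) and (Q3), because $\theta_{\*B'}\in\Theta_{\*B'}$ for every $\*B'$. Average out the variables in reverse topological order. A variable of $\*A$ is, at its turn, a root of what remains of $\*A$, and occurs in no remaining policy factor; (Q3) removes it. An action $X_i$ occurs, at its turn, only in the factor $|\D_{X_i}|\pi_i$, which averages to $1$. Any other variable does not occur at its turn. The result is $\hat q[\emptyset]=1$. So \eqref{eq:main} has no solution, and Thm.~\ref{thm:main} rules out imitation for every regular $P(\*o)$.

\emph{Without a barrier, the uniform distribution permits imitation.} The uniform distribution is generated by independent uniform variables, for which $q[\*A]=1$ for all $\*A$. Its identified coordinates therefore vanish, and $\hat q[\*A]=1$ for all $\*A$. For the uniform policy, $\rho_\pi=1$, so
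\[
K^\pi_{\*B}=I_{\{\*B\in\R(\*W\setminus\*X)\}}-I_{\{\*B\in\R(\*W)\}}
\]
is constant. If $\*B$ has a root $V\ne Y$, the operator $1-\Av_V$ annihilates this constant. Suppose then that $\*B$ is free, $\Rt(\*B)=\{Y\}$, and the two indicators differ. There are two cases.
\begin{itemize}
\item $\*B\in\R(\*W\setminus\*X)$ and $\*B\notin\R(\*W)$. A set closed in $\*W\setminus\*X$ but not in $\*W$ is exposed. This applies to at least one c-component of $\*B$. As $\*B$ is free, it also applies to every c-component not containing $Y$. So $\*B$ is a barrier.
\item $\*B\in\R(\*W)$ and $\*B\notin\R(\*W\setminus\*X)$. By Lem.~\ref{lem:closure}(a), $\*B$ contains an action. Each c-component of $\*B$ is free and closed in $\*W$, so it contains $Y$. Thus $\*B$ is connected, and $\*B\subseteq\cl_{\*W}(\{Y\})$. So $\{Y\}$ is a barrier.
\end{itemize}
Both cases are excluded, so the uniform policy solves \eqref{eq:main}.

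\emph{The test.} Start with $\*B=\*W\setminus\*X$. As long as possible, delete a root other than $Y$, or a c-component that is not exposed and does not contain $Y$. This takes polynomial time. Every barrier $\*B_0$ remains inside $\*B$. Indeed, a root of $\*B$ that lies in $\*B_0$ is a root of $\*B_0$, so it is $Y$. A c-component of $\*B$ that avoids $Y$ and meets $\*B_0$ contains an exposed c-component of $\*B_0$, so it is exposed. If the final set has an exposed c-component, it is a barrier. If it has none, it contains no barrier, so there is none.
\end{proof}

\section{Hardness without Regularity}\label{app:hard}
\begin{proof}[\bf Proof of Theorem~\ref{thm:hard}]
In a model compatible with Fig.~\ref{fig}b, let $\omega_x$ be the value of $S$ under $\doo(x)$. The vector $\omega\in\{0,1\}^{\D_X}$ is independent of $Z$, and $S=\omega_X$. Call a law $\mu$ of $\omega$ \emph{feasible} if, for each $z$, there is a joint law of $\omega\sim\mu$ and $X$ under which $(X,\omega_X)$ has law $P(x,s|z)$. The feasible laws are exactly those that occur in models generating $P$, since $\omega$ itself can serve as the confounder. The reward is an arbitrary randomized function of $S$. So $\pi$ is imitating if and only if
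\begin{equation}\label{eq:iv}
\sum_x\pi(x)\,\mu(\omega_x=1)=P(S=1)\qquad\text{for every feasible }\mu.
\end{equation}
Let $\varphi$ be a nonempty 3-CNF formula in which each clause has three distinct variables and every variable occurs. We construct $P$ so that \eqref{eq:iv} has a solution if and only if $\varphi$ is unsatisfiable.

\emph{Step 1: a reference law.} Introduce a bit $v_i$ for each variable, a bit $b_\ell$ for each occurrence $\ell$ of a literal, two flags $t_1,t_2$, and a bit $r$. Draw them as follows.
\begin{itemize}
\item The vector $v$ is uniform, $(t_1,t_2)$ is uniform on $\{(1,0),(0,1)\}$, and $r=1$ with probability $\frac34$. These three draws are independent.
\item If $t_1=1$, the three bits $b_\ell$ of each clause are drawn uniformly from the seven nonzero patterns, independently of everything else.
\item If $t_2=1$, then $b_\ell$ is a fresh fair coin when $v$ makes $\ell$ true, and is $0$ otherwise.
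\end{itemize}
Encode each bit $c$ other than $r$ by two \emph{shares} $(\eta,\eta\oplus c)$, where $\eta$ is a fresh fair coin. The bit $r$ is its own single share. Let $\D_X$ index the shares, and let $\mu_0$ be the law of the vector $\omega$ of shares. Any $\omega$ determines values of all the bits.

A \emph{window} is either $t_1$ together with the three bits $b_\ell$ of a clause, or a triple $\{t_2,b_\ell,v_i\}$ where $v_i$ is the variable of $\ell$. Each window has exactly one assignment of $\mu_0$-probability zero, which we call \emph{forbidden}. For the first kind it is $t_1=1$ with all three $b_\ell=0$. For the second it is $t_2=b_\ell=1$ with $\ell$ false.

A \emph{condition} is either an assignment of positive $\mu_0$-probability to a nonempty subset of a window, or one of the four assignments $(t_j=1,r=c)$ with $j\in\{1,2\}$ and $c\in\{0,1\}$. A \emph{test} is a pair $(J,a)$, where $J$ indexes the shares of the bits in a condition and $a\in\{0,1\}^J$ encodes that condition. Every test has $\mu_0(\omega_J=a)>0$.

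\emph{Step 2: the data.} Let $Z$ take a special value $z_0$ with probability $\frac9{10}$, and otherwise be a uniformly chosen test. Draw $\omega\sim\mu_0$ independently of $Z$. The expert acts as follows.
\begin{itemize}
\item At $z_0$, it picks $r$ with probability $\frac12$, and otherwise picks another action uniformly.
\item At $(J,a)$, it picks uniformly from $\D_X$ if $\omega_J=a$. Otherwise it picks uniformly from $\{x\in J:\omega_x\ne a_x\}$.
\end{itemize}
Let $P$ be the law of $(Z,X,\omega_X)$. If $x\notin J$, then $\omega_x$ is nonconstant and independent of $\omega_J$, so $P(x,s|J,a)>0$ for both $s$. If $x\in J$, the outcome $s=a_x$ can occur when $\omega_J=a$, and the other outcome can occur when $\omega_x\ne a_x$. Positivity at $z_0$ is clear. So $P$ is strictly positive. There are polynomially many tests, each with $|J|\le8$, so $P$ is computable in polynomial time. Since $P(S=1|z_0)=\frac58$,
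\begin{equation}\label{eq:range}
\tfrac12<\tfrac9{16}\le P(S=1)\le\tfrac9{16}+\tfrac1{10}<\tfrac34 .
\end{equation}

\emph{Step 3: constraints on feasible laws.} Let $\mu$ be feasible. For each test,
\[
\mu(\omega_J\ne a)\ \ge\ P\big(X\in J,\ S\ne a_X\,\big|\,Z=(J,a)\big)\ =\ \mu_0(\omega_J\ne a).
\]
This is an instance of the instrumental-variable inequalities studied in \cite{song}. It gives $\mu(\omega_J=a)\le\mu_0(\omega_J=a)$. Summing over encodings gives $\mu(E)\le\mu_0(E)$ for every condition $E$. We draw three conclusions.
\begin{enumerate}
\item[(a)] For each bit other than $r$, all four patterns of its shares are tests. So these shares have the same joint law under $\mu$ and $\mu_0$. In particular, $\mu(\omega_x=1)=\frac12$ for $x\ne r$, and $\mu(t_j=1)=\frac12$.
\item[(b)] The upper bounds for $(t_j=1,r=0)$ and $(t_j=1,r=1)$ sum to $\frac12$. By (a) both are attained, so $\mu(t_j=1,r=1)=\frac38$.
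\item[(c)] The forbidden assignment $f$ of a window has $\mu(f)=0$. To see this, let $f'$ and $f''$ be distinct assignments of the window, each differing from $f$ in one bit. The events $\{f,f'\}$ and $\{f,f''\}$, and each assignment outside $\{f,f',f''\}$, are conditions. Their probabilities sum to $1$ under $\mu_0$ and to $1+\mu(f)$ under $\mu$.
\end{enumerate}

\emph{Step 4: unsatisfiable formulas.} If $t_1=t_2=1$ and no forbidden assignment occurs, then $v$ satisfies $\varphi$. So if $\varphi$ is unsatisfiable, (c) gives $\mu(t_1=t_2=1)=0$ for every feasible $\mu$. By (a), exactly one flag equals $1$ almost surely. By (b), $\mu(r=1)=\frac34$. The left side of \eqref{eq:iv} is then $\frac12+\frac14\pi(r)$ for every feasible $\mu$. By \eqref{eq:range}, there is a policy with $\pi(r)=4P(S=1)-2$, and it is imitating.

\emph{Step 5: satisfiable formulas.} Fix a satisfying $v$, let $b_\ell$ be the truth value of $\ell$, and fix shares for these bits. For each flag, fix one encoding of $0$ and one of $1$. Write $\omega^{t_1t_2r}$ for the resulting vectors. Both $\omega^{101}$ and $\omega^{011}$ have positive $\mu_0$-probability. Obtain $\mu_1$ from $\mu_0$ by removing mass $\delta$ from each of these two vectors and adding mass $\delta$ to each of $\omega^{111}$ and $\omega^{000}$. We claim that $\mu_1$ is feasible for small $\delta>0$.

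Fix $z$, and start from the joint law of $(\omega,X)$ in Step 2. Moving mass from $(\omega,x)$ to $(\omega',x)$ preserves the law of $(X,\omega_X)$ whenever $\omega_x=\omega'_x$. It therefore suffices to pair the two old vectors with the two new ones, and to find for each pair an action that has positive probability at the old vector and on which the two vectors agree.

Suppose that $z=(J,a)$ and its condition does not involve $t_2$. Use the moves $\omega^{101}\to\omega^{111}$ and $\omega^{011}\to\omega^{000}$. The first changes only shares of $t_2$. The second changes only shares of $t_2$ and $r$. At every vector, the expert picks some $x\in J$ with positive probability. Such an $x$ works for the first move, and also for the second if $r\notin J$. If $r\in J$, the condition requires $t_1=1$. Then $\omega^{011}$ disagrees with $a$ at a share of $t_1$, and that share works for the second move.

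No condition involves both flags, so the remaining tests are handled by exchanging the roles of $t_1$ and $t_2$. At $z_0$, use a share of $v_1$ for both moves. This proves the claim.

The left side of \eqref{eq:iv} is $\frac12+\frac14\pi(r)$ under $\mu_0$ and $\frac12+(\frac14-\delta)\pi(r)$ under $\mu_1$. An imitating policy would have $\pi(r)=0$, and hence $P(S=1)=\frac12$, contrary to \eqref{eq:range}. So $P(y)$ is p-imitable if and only if $\varphi$ is unsatisfiable.
\end{proof}

\end{document}
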